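# Three Linear Objectives Suffice for Lexicographic and Non-Archimedean Quadratic Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how many priority levels convex quadratic programming needs. A lexicographic problem is known to become a non-Archimedean one if each objective receives its own power of an infinitesimal. Here a strong converse is proved. Fix the matrices of a lexicographic or non-Archimedean convex quadratic program, with rational coefficients, and let its right-hand side and linear costs vary. Then one standard linear program with three ranked objectives returns any prescribed monosemia of an optimal solution, exactly and for all real coefficients of the varying data. These data enter the program linearly, and its size is polynomial in the size of the matrices and the number of monosemia requested. The program also reports infeasibility and unboundedness. Two objectives are enough if the first may contain a single square, or if the data are bounded. None of these numbers can be lowered, whatever the size allowed.

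## 1. Introduction

A lexicographic program minimizes several functions in order of priority. When the functions are linear and fixed, suitable real weights merge them into one [17]. When they are quadratic, no real weights need be exact [7]. Fiaschi and Cococcioni [5], following the linear case in [3], therefore weight the $k$-th objective by $\eta^{k-1}$, with $\eta$ infinitesimal, and apply a non-Archimedean Interior Point Method. Each new objective costs one more term, or *monosemium*, in the numbers that the machine stores. They also argue that non-Archimedean quadratic programming (NA-QP) reaches far beyond lexicographic problems.

Do more priority levels, or more monosemia, really give more modelling power? For a single instance the question is empty, since the answer can be written into the model. It becomes meaningful when the matrices are fixed and the right-hand side and linear costs vary, as in predictive control. A simpler model must then receive these real data linearly and be exact for all of them.

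This work shows that the hierarchy collapses. The least number of objectives that suffices for every lexicographic QP and every NA-QP is the following.

| Type of model | All real data | Data in a bounded set |
|---|---|---|
| Linear | 3 | 2 |
| Convex quadratic | 2 | 2 |

For matrices with rational coefficients, the upper bounds are attained with polynomial size. The lower bounds hold at every size. In particular, on bounded data every NA-QP is reproduced by a linear program with standard constraints and two monosemia in its cost.

The closest earlier results concern continuous maps. Hempel, Goulart and Lygeros [8] obtain every continuous piecewise affine map as the solution map of a parametric linear program, whose size grows with the number of pieces. Discontinuous maps are treated in [15], but only as selections among non-unique optima. Hertrich and Loho [9] convert ReLU networks into differences of linear programs. The recent paper [1] constructs exact polynomial-size networks from polynomial-time algorithms, for instance for support functions of integral polytopes.

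The maps studied here can have exponentially many pieces and are discontinuous, so no ReLU network or single quadratic program represents them. The construction places a network in the *dual* of one priority level, where arbitrarily small positive values force primal variables to their bounds. The next level reads those variables as bits. The network performs Frank–Tardos rounding [6] without branching. This step is close in spirit to [1], and no priority is claimed for the idea of running Boolean algorithms exactly inside such networks.

Section 2 recalls the standard tools, and Section 3 sets up the problem. Section 4 proves the upper and lower bounds. Section 5 gives an example and a comparison with scalarization, and Section 6 concludes.

## 2. Reviewing the standard tools

Three algorithmic facts are used.

- **(F1)** Given $\xi\in\mathbb Q^p$ and a rational $0<\varepsilon<1$, one finds in polynomial time an integer $1\le q\le 2^{p(p+1)/4}\varepsilon^{-p}$ and $v\in\mathbb Z^p$ with $\|q\xi-v\|_\infty\le\varepsilon$ [12, Proposition 1.39].
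- **(F2)** Rational convex quadratic programs are solvable exactly in polynomial time, including optimal multipliers and the detection of infeasibility or unboundedness [11]. So are rational systems of weak and strict linear inequalities [16].
- **(F3)** A polynomial-time algorithm, on inputs of a given length, can be converted in polynomial time into a Boolean circuit of NAND gates.

The next three lemmas are classical. Their short proofs fix the forms needed later.

**Lemma 1.** *Over an ordered field, consider a system $Gz\le\gamma$ in which some prescribed rows are strict. Its solvability depends only on the signs of the minors of $[G\ \gamma]$.*

*Proof.* By Motzkin's transposition theorem [16], the system is unsolvable exactly when some $y\ge0$ with $y^TG=0$ has $y^T\gamma<0$, or has $y^T\gamma=0$ and is positive on a strict row. Decomposing $y$ into extreme rays, one may assume that its support is a minimal dependent set of rows. Such sets are identified by the minors of $G$. After scaling, the nonzero entries of $y$ are signed minors of $G$, and $y^T\gamma$ is a signed minor of $[G\ \gamma]$. ∎

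For an integer $N\geq1$ and $\theta,\theta'\in\mathbb R^p$, write $\theta\sim_N\theta'$ if $h^T\theta$ and $h^T\theta'$ have the same sign for every $h\in\mathbb Z^p$ with $\|h\|_1\le N$.

**Lemma 2 (Frank and Tardos [6]).** *Let $\theta^1=\theta$ and $\rho_k=\|\theta^k\|_\infty$. While $\rho_k>0$, suppose that an integer $1\le q_k\le\bar q$ and $v^k\in\mathbb Z^p$ are chosen so that*
$$\theta^{k+1}=q_k\theta^k-\rho_kv^k\quad\text{satisfies}\quad\|\theta^{k+1}\|_\infty\le\frac{\rho_k}{2N}.\tag{1}$$
*Then at most $p$ steps occur. With the remaining $v^k$ set to zero,*
$$\bar\theta=\sum_{k=1}^p(N\bar q+1)^{p-k}v^k\ \sim_N\ \theta.\tag{2}$$

*Proof.* If $\theta^k_i\in\{0,\pm\rho_k\}$, then $\theta_i^{k+1}/\rho_k$ is an integer of modulus at most $1/2$, hence zero. So the support shrinks at each step.

For $h$ as above, $q_kh^T\theta^k=\rho_kh^Tv^k+h^T\theta^{k+1}$, and the last term has modulus at most $\rho_k/2$. Thus $h^T\theta$ has the sign of the first nonzero $h^Tv^k$, and vanishes if there is none. The same holds for $h^T\bar\theta$, because $\|v^k\|_\infty\le q_k$ gives $|h^Tv^k|\le N\bar q$. ∎

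**Lemma 3 (cf. Sherali [17]).** *Let the minors of an integer matrix $G$ be bounded in modulus by $\Delta\ge1$. Let $F$ be a nonempty bounded face of $\{z:Gz\le\gamma\}$, with $\gamma$ real. On $F$, the lexicographic minimizers of $(z_1,\dots,z_k)$ are exactly the minimizers of $\sum_{i\le k}(\Delta+1)^{k-i}z_i$.*

*Proof.* Take a lexicographically minimal vertex $z^*$. Every point of $F$ is $z^*$ plus a nonnegative combination of the edge directions at $z^*$. By Cramer's rule these can be chosen integral, with entries bounded by $\Delta$. In each of them, either the first $k$ entries vanish, or the first nonzero one is positive. In the latter case the weighted sum is positive too. ∎

## 3. Non-Archimedean programs and their formulations

### 3.1 Background in brief

As in [5], $\mathbb E\supset\mathbb R$ is the ordered field of Euclidean numbers [2], and $\eta=\alpha^{-1}$ is a positive infinitesimal. First-order statements about real programs hold over $\mathbb E$ by the Transfer Principle. Each nonzero element of $\mathbb R(\eta)$ has a Laurent expansion in $\eta$, whose terms are its monosemia. Its sign is that of the first nonzero coefficient.

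The problem considered is
$$\operatorname*{lexmin}_{x\in\mathbb E^n}\ \big(f_1(x),\dots,f_l(x)\big)\quad\text{s.t. } Ax\le b,\qquad f_k(x)=\tfrac12x^TQ_kx+c_k^Tx.\tag{3}$$
All entries are polynomials in $\eta$ of degree at most $d$, and each $Q_k$ is symmetric and positive semidefinite over $\mathbb E$.

The matrices $A,Q_1,\dots,Q_l$ are fixed and have integer coefficients. Let $L$ be the bit length of the list of all these coefficients, zeros included. The coefficients of $b,c_1,\dots,c_l$ are arbitrary reals and form the parameter $\theta\in\mathbb R^p$. Infinite entries and rational coefficients reduce to this form by rescaling constraints and objectives.

The case $d=0$ is standard lexicographic QP. The case $l=1$ is NA-QP.

### 3.2 How to compare two programs

**Definition 1 (Solution map).** Fix an integer $r\ge0$. The vector $g(\theta)$ consists of a flag and a list of coefficients.

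- If (3) has an optimum, the flag is $0$. The list contains the coefficients of $\eta^{-r},\dots,\eta^r$ in the optimal solution $x^*$ of least norm.
- If (3) is infeasible, the flag is $1$ and the list is zero.
- Otherwise some level is unbounded. The flag is $2$ and the list is zero.

Lemma 6 will show that $x^*\in\mathbb R(\eta)^n$. When $d=r=0$, the list is $x^*$ itself.

**Definition 2 (Formulation).** A formulation of $g:\Theta\to\mathbb R^o$ with $k$ objectives is a standard program
$$\operatorname*{lexmin}_z\ \Big(\tfrac12z^TP_jz+e_j(\theta)^Tz\Big)_{j=1}^k\quad\text{s.t. }Gz\le\gamma(\theta),$$
where $G$ and $P_j\succeq0$ are fixed, and $e_j$ and $\gamma$ are affine. For every $\theta\in\Theta$ an optimum must exist, and the first $o$ coordinates of *every* optimum must equal $g(\theta)$. The formulation is *linear* if all $P_j$ vanish.

## 4. Collapse of the priority levels

The proof first encodes the class of $\theta$ under $\sim_N$ by the signs of polynomially many continuous functions. It then shows that a linear program can read those signs. Finally, it shows that the class determines a formula for the solution of (3).

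### 4.1 Rounding without branching

A *ReLU circuit* is a sequence of gates
$$a_i=\max(0,\ell_i),\qquad \ell_i=w_i^T\theta+\sum_{j<i}W_{ij}a_j,\qquad i=1,\dots,s,\tag{4}$$
with integer weights. Its *pattern* at $\theta$ records which $a_i$ are positive. Since $\max(u,v)=u+\max(0,v-u)$, any straight-line computation with $+,-,\max,\min$ can be written in this way, with weights of polynomial length.

A preliminary result says that short integer forms take few orders of magnitude. It is akin to a lemma of Goemans reported in [14].

**Lemma 4.** *Let $\theta\in\mathbb R^p$, $H\ge1$ and $C=pH^p$. The nonzero values $|h^T\theta|$, for $h\in\mathbb Z^p$ with $\|h\|_1\le H$, lie in at most $p$ intervals $[m_i,Cm_i]$ with $m_i>0$.*

*Proof.* Sort the vectors $h$ by increasing $|h^T\theta|$. Select greedily a basis $h_1,\dots,h_p$, and put $m_i=|h_i^T\theta|$. Given $h\ne0$, let $h_i$ be the last selected vector that does not come after it. Then $h$ is a combination of $h_1,\dots,h_i$, with coefficients of modulus at most $H^p$ by Cramer's rule. Hence $m_i\le|h^T\theta|\le Cm_i$. ∎

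**Proposition 1.** *In time polynomial in $p$ and $\log N$, one can construct a ReLU circuit and a Boolean circuit such that, for every $\theta\in\mathbb R^p$, the latter maps the pattern of the former to an integer vector $\bar\theta\sim_N\theta$.*

*Proof.* Put $\bar q=2^{p^2}(4N)^p$ and $B=\lceil\log_2(8N\bar q)\rceil$. Fix a power of two $\tau\le2^{-B}$. The following straight-line computation attempts $p$ steps of (1).

*Digits.* At step $k$, compute $\rho=\max_i|\theta_i^k|$. For each $i$, start from $u_0=\theta^k_i$ and set, for $j=1,\dots,B$,
$$\delta_j=\min\big(\rho,\max(0,u_{j-1}/\tau-\rho)\big),\qquad u_j=2u_{j-1}-2\delta_j+\rho.$$
A *fault* occurs if $\min(\delta_j,\rho-\delta_j)>0$, that is, if $\tau\rho<u_{j-1}<2\tau\rho$.

Suppose that $\rho>0$ and no fault occurs. Then $\delta_j=\rho\zeta_j$ with $\zeta_j\in\{0,1\}$. If $\zeta_j=0$ then $u_{j-1}\le\tau\rho$, and if $\zeta_j=1$ then $u_{j-1}>0$. Induction gives $-\rho\le u_j\le(1+2^j\tau)\rho\le2\rho$. Therefore $\xi_i=\sum_j2^{-j}(2\zeta_j-1)$ satisfies
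$$|\theta_i^k/\rho-\xi_i|=2^{-B}|u_B|/\rho\le2^{1-B}\le\frac1{4N\bar q}.$$

*Approximation.* By (F1) and (F3), a Boolean circuit maps the digits to integers $1\le q\le\bar q$ and $v$ with $\|q\xi-v\|_\infty\le1/(4N)$. Signed integers are written as differences of two binary numbers. The previous bound shows that $q$ and $v$ satisfy (1).

Run this circuit on the values $\{0,\rho\}$, computing NAND as $\rho-\min(u,u')$. Then $\rho v$ is an integer combination of its outputs. If the output $\delta=\rho\zeta$ carries a bit of $q$, then $\zeta\theta_i^k=\max(-\delta,\min(\delta,\theta_i^k))$. So $q\theta^k$, and hence $\theta^{k+1}$, is computed exactly. When $\rho=0$, all values in this and later steps are zero.

*Faults.* Let $H=2^B(2\bar q)^p$. Up to the first fault, $\rho$ and each $\theta^k_i$ equal $h^T\theta$ for integer vectors with $\|h\|_1\le(2\bar q)^{k-1}$. Each tested value $u_{j-1}$ then has this form with $\|h\|_1\le H$. These bounds do not depend on $\tau$. By Lemma 4, the first fault implies
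$$\frac{m_i}{2Cm_{i'}}<\tau<\frac{Cm_i}{m_{i'}}$$
for one of at most $p^2$ pairs $(i,i')$.

Let $\sigma=\lceil\log_2(2C^2)\rceil$, and run $p^2+1$ copies of the computation, with $\tau=2^{-B-\sigma j}$ for $j=0,\dots,p^2$. Each of the displayed intervals contains at most one of these thresholds. Hence some copy has no fault.

Finally, apply a gate $\max(0,\cdot)$ to each fault indicator and to each output carrying a bit of some $v^k$. The Boolean decoder finds a copy with no positive fault indicator, reads its vectors $v^k$, and returns (2). ∎

### 4.2 Reading signs with one linear objective

Given a circuit (4), define backwards $\omega_i=\sum_{j>i}|W_{ji}|(2\omega_j+1)$. These integers have polynomial length. For $R>0$, consider the following constraints and objective in the variables $y,\mu$:
$$0\le y_i\le R,\qquad 0\le\mu_i\le\kappa_i:=\omega_iR+y_i+\sum_{j>i}W_{ji}\mu_j,\qquad \varphi=-\sum_i\mu_i\,w_i^T\theta.\tag{5}$$

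**Lemma 5.** *Every feasible point of (5) has $\mu_i\le(2\omega_i+1)R$. The minimum of $\varphi$ is $-R\Phi$, where $\Phi=\sum_i(\omega_i+1)a_i(\theta)$. A vector $y\in[0,R]^s$ extends to a minimizer exactly when $y_i=R$ for all $i$ with $a_i(\theta)>0$.*

*Proof.* If $0\le\mu_j\le(2\omega_j+1)R$ for all $j>i$, then $0\le\kappa_i\le(2\omega_i+1)R$. Backward induction proves the first claim.

Substituting $w_i^T\theta=\ell_i-\sum_{j<i}W_{ij}a_j$ and exchanging the sums gives
$$\varphi=-R\Phi+\sum_i\Big[\mu_i(a_i-\ell_i)+a_i(\kappa_i-\mu_i)+a_i(R-y_i)\Big].$$
All terms in brackets are nonnegative, and the third vanishes only under the stated condition. If that condition holds, choose backwards $\mu_i=\kappa_i$ when $a_i>0$, and $\mu_i=0$ otherwise. This point is feasible because $\kappa_i\ge0$, and all the terms vanish. ∎

Call a family of maps $g_I:\mathbb R^p\to\mathbb R^o$ *tractable* if two conditions hold.

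1. The dimensions $p,o$ are polynomial in the length of the instance $I$. They and an integer $N\ge1$ are computable from $I$ in polynomial time.
2. A polynomial-time algorithm maps $I$ and any $\bar\theta\in\mathbb Z^p$ to an integer $D\ge1$ and an integer matrix $U$ such that
$$D\,g_I(\theta)=U\binom{\theta}{1}\qquad\text{for all }\theta\sim_N\bar\theta.\tag{6}$$

Continuity is not required.

**Theorem 1.** *For a tractable family, one can construct from $I$ in polynomial time:*

- *(a) a linear formulation of $g_I$ on $\mathbb R^p$ with three objectives;*
- *(b) a formulation on $\mathbb R^p$ with two objectives, whose only nonlinear term is a multiple of the square of one variable;*
- *(c) a linear formulation on $[-R_0,R_0]^p$ with two objectives, where $R_0\ge1$ appears only in the right-hand side.*

*Proof.* The constraints form four blocks.

*Scale.* Introduce a variable $R$ with $R\ge1$ and $R\ge\pm\theta_i$ for all $i$. Write $R^*=\max(1,\|\theta\|_\infty)$.

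*Signs.* Add the constraints (5) for the circuit of Proposition 1.

*Logic.* Compose the decoder of Proposition 1 with the algorithm in (6). This gives a NAND circuit that maps the pattern to the bits of $D$ and $U$. Use the $y_i$ as its inputs. For a gate with inputs $z',z''$, add a variable $z$ with
$$z\ge R-z',\qquad z\ge R-z'',\qquad z\le R.$$
If $z',z''\in\{0,R\}$, the least allowed value of $z$ is $R$ times their NAND. This is the usual embedding of a circuit in a linear program, as in [4].

*Arithmetic.* Let the binary numbers output by the circuit have $B'$ bits, and put $M=(p+1)2^{B'}$. Introduce output variables $\chi\in\mathbb R^o$. Expand the equations $D\chi=U\binom\theta1$ over the bits of $D$ and $U$. They become linear in products $\zeta v$, where $\zeta$ is a bit and $v$ is an entry of $(\chi,\theta,1)$. Replace each product by a variable $t$ with the McCormick constraints [13]
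$$|t|\le Mz,\qquad|t-v|\le M(R-z),\tag{7}$$
where $z$ is the variable that carries $\zeta$. When $z=R\zeta$, these constraints are equivalent to $t=\zeta v$ and $|v|\le MR$.

The constraint matrix is integral and does not depend on $\theta$. For fixed $R$, all variables are bounded.

Define the *intended point* as follows. Take $R=R^*$, let $y$ be $R^*$ times the pattern, and choose $\mu$ as in Lemma 5. Give the logic variables their true values, and set $\chi=g_I(\theta)$ and $t=\zeta v$. This point is feasible, since (6) gives $\|g_I(\theta)\|_\infty\le MR^*$.

For (a), let the first two objectives be $R$ and $\varphi$. The intended point attains both lower bounds. Their lexicographic optimal set is therefore the bounded face
$$F=\{R=R^*,\ \varphi=-R^*\Phi\}.$$

List the variables $y_i$, followed by the logic variables in topological order. On $F$, each $y_i$ is at least its intended value, by Lemma 5. Each logic variable is at least its intended value once the earlier variables equal theirs. So every lexicographic minimizer of this list on $F$ agrees with the intended point on the whole list. Then (6) and (7) force $\chi=g_I(\theta)$. Lemma 3, with Hadamard's bound for $\Delta$, replaces the list by one linear objective $\psi$, which has polynomial length and does not depend on $\theta$. The objectives $(R,\varphi,\psi)$ prove (a).

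For (b), put $K=1+\sum_i(2\omega_i+1)\|w_i\|_1$. Lemma 5 gives $\Phi\le K\|\theta\|_\infty$. On the feasible set,
$$KR^2+\varphi\ge KR^2-R\Phi,$$
and the right-hand side increases strictly for $R\ge R^*$. Thus $KR^2+\varphi$ also has optimal set $F$, and the objectives $(KR^2+\varphi,\psi)$ prove (b).

For (c), impose $R=R_0$ and use $(\varphi,\psi)$. The argument for (a) applies with $R_0$ in place of $R^*$. ∎

### 4.3 Quadratic programs, infeasibility and unboundedness

It remains to show that the solution maps of (3) are tractable. Set $Q_{l+1}=I$ and $c_{l+1}=0$, so that an extra level selects the optimum of least norm. Let $X_0=\{x:Ax\le b\}$, and let $X_k$ be the set of minimizers of $f_k$ on $X_{k-1}$.

To a chain $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_k$ of sets of constraints, associate the following system in the unknowns $x,\lambda^j,\nu^{ji}$:
$$\begin{aligned}
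&Ax\le b,\qquad A_ix=b_i\quad(i\in S_k),\\
&Q_jx+c_j+A^T\lambda^j+\textstyle\sum_{i<j}Q_i\nu^{ji}=0&&(j\le k),\\
&\lambda^j_i>0\quad(i\in S_j\setminus S_{j-1}),\qquad\lambda_i^j=0\quad(i\notin S_j)&&(j\le k).
\end{aligned}\tag{8}$$
The varying data occur only in its constant terms.

**Lemma 6.** *The following statements hold over $\mathbb R$ and over $\mathbb E$.*

1. *If $x$ belongs to a solution of (8), then*
$$X_k=\{x'\in X_0:\ A_ix'=b_i\ (i\in S_k),\ \ Q_jx'=Q_jx\ (j\le k)\}.\tag{9}$$
2. *Suppose that (8) is solvable and $X_{k+1}\ne\emptyset$. Let $\lambda$ be the optimal multipliers of the rows of $A$ in the minimization of $f_{k+1}$ over (9). Then the chain extended by $S_{k+1}=S_k\cup\{i:\lambda_i>0\}$ has a solvable system.*
3. *For $k=l+1$, the equations of (8) admit at most one value of $x$.*

*Proof.* For the first claim, use induction on $k$. If $x'\in X_{k-1}$, then (8) gives
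$$f_k(x')-f_k(x)=\tfrac12(x'-x)^TQ_k(x'-x)+\sum_{i\in S_k\setminus S_{k-1}}\lambda^k_i(b_i-A_ix').$$
Every term is nonnegative, and all vanish exactly on (9).

For the second claim, a point of $X_{k+1}$ lies in (9), so it satisfies the old conditions with the old multipliers. The new conditions are its KKT conditions.

For the third claim, let $\xi$ be the $x$-part of a solution of the homogeneous equations. Then $\xi^TA^T\lambda^j=0$ for all $j$. Multiplying the successive stationarity equations by $\xi^T$ gives $Q_1\xi=0$, then $Q_2\xi=0$, and finally $\xi=Q_{l+1}\xi=0$. ∎

A convex quadratic that is bounded below on a nonempty polyhedron attains its minimum, by the Frank–Wolfe theorem. Hence the flag is $0$ exactly when some chain with $k=l+1$ has a solvable system. It is $1$ exactly when the system with $k=0$ is unsolvable.

**Proposition 2.** *The solution maps of (3), with $r$ given in unary, form a tractable family.*

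*Proof.* Write each equation of (8) as two inequalities. The augmented matrices have dimensions polynomial in $L$. Their minors either do not depend on $\theta$, or are polynomials in $\eta$ with coefficients of the form $h^T\theta$, where $h$ is integral. Expanding the determinants bounds all $\|h\|_1$ by an explicit $N=2^{\operatorname{poly}(L)}$.

If $\theta\sim_N\bar\theta$, all these minors have the same signs at the two parameters. By Lemma 1, the same chains are solvable, and so the flags agree.

Given an integer vector $\bar\theta$, replace $\eta$ by a small rational number, as in asymptotic linear programming [10]. Specifically, let $\Gamma\ge1$ bound the coefficients of the above minors at $\bar\theta$, and those of the principal minors of all $Q_k$. Substituting $\eta_0=1/(\Gamma+1)$, which has polynomial length, preserves the signs of all these integer polynomials. The resulting rational problem is convex, and by Lemma 1 it has the same solvable chains.

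Build a chain for the rational problem one level at a time. Given the chain up to $S_k$, solve (8) afresh to obtain the description (9). Minimize $f_{k+1}$ over it by (F2), and extend the chain by Lemma 6. Only the chain is passed on, so bit lengths do not accumulate. This finds the flag in polynomial time, together with a complete solvable chain when the flag is $0$.

In that case, the third claim of Lemma 6 and elimination over $\mathbb Q(\eta)$ give a matrix $\Lambda(\eta)$ such that
$$x^*=\Lambda(\eta)\,(b,c_1,\dots,c_l)$$
whenever this chain is solvable. In particular, the formula holds for every $\theta\sim_N\bar\theta$. The entries of $\Lambda$ are ratios of minors and are computable in polynomial time, as are their Laurent coefficients up to order $r$. Each requested coefficient of $x^*$ is therefore a known rational linear form in $\theta$. Clearing denominators gives (6). For the other flags, $g$ is constant on the class. ∎

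Theorem 1 and Proposition 2 together give the main result.

**Theorem 2 (Collapse).** *The solution map of (3) has formulations of types (a), (b) and (c), which can be constructed in time polynomial in $L+r$.*

Rationality is needed only for the size bound.

**Corollary 1.** *If the coefficients of $A,Q_1,\dots,Q_l$ are arbitrary reals, finite formulations of types (a), (b) and (c) still exist.*

*Proof.* By Lemmas 1 and 6, $g$ is affine on each sign class of finitely many real linear forms $h^T\theta$. In the proof of Theorem 1, use the gates $\max(0,\pm h^T\theta)$; Lemma 5 allows real $w_i$. Let the logic block output one indicator bit for each class. Let $\chi$ be the sum of the products of these bits with the corresponding affine formulas, expressed by (7) with a large integer $M$. The constraint matrix remains integral, so the rest of the proof is unchanged. ∎

### 4.4 The number of objectives is optimal

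Consider the problem
$$\operatorname{lexmin}\ (x_1,\,-\theta_1x_2,\,x_2)\quad\text{s.t. }x_1\ge\theta_2,\quad0\le x_2\le x_1.\tag{10}$$
Its unique optimum has $x_2=g_0(\theta)$, where
$$g_0(\theta)=\begin{cases}\max(\theta_2,0)&\text{if }\theta_1>0,\\0&\text{otherwise.}\end{cases}$$
The single non-Archimedean objective $x_1-\eta\theta_1x_2+\eta^2x_2$ gives the same optimum. In either case, a formulation of the full solution map restricts to a formulation of $g_0$.

**Theorem 3.** *The map $g_0$ has no formulation with one objective on $[-1,1]^2$, and no linear formulation with two objectives on $\mathbb R^2$.*

*Proof.* With one objective, the KKT conditions describe a finite union of polyhedra in the space of parameters, variables and multipliers. Its projections are closed. The graph of $g_0$ on $[-1,1]^2$ is not closed, which proves the first claim.

Suppose that a linear formulation with two objectives exists. Put it in the form
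$$\operatorname{lexmin}\ \big(e_1(\theta)^Tz,\ e_2(\theta)^Tz\big)\quad\text{s.t. }Gz=\gamma(\theta),\ z\ge0,$$
with output $\pi^Tz$. The proof shows that the jumps of this output are bounded.

Let $Z$ be the set of coordinates that vanish on the whole cone $\mathcal C=\{\xi\ge0:G\xi=0\}$. For $i\in Z$, duality gives a vector $y$ such that $z_i\le y^TGz=y^T\gamma(\theta)$ for every feasible $z$. The affine function $y^T\gamma(\theta)$ is nonnegative on $\mathbb R^2$, hence constant. So the coordinates in $Z$ are bounded uniformly in $\theta$.

Similarly, $e_1(\theta)^T\xi\ge0$ for all $\xi\in\mathcal C$ and all $\theta$, because optima always exist. Thus $e_1(\theta)^T\xi$ does not depend on $\theta$ for any $\xi$ in
$$\operatorname{span}\mathcal C=\{\xi:G\xi=0,\ \xi_Z=0\}.$$

Fix $T>0$, and let $z$ be optimal at $\theta=(0,T)$. Choose optimal vertices $z_\epsilon$ at $\theta_\epsilon=(\epsilon,T)$, with a common support along a sequence $\epsilon\downarrow0$. The corresponding columns of $G$ are independent, so these vertices converge to a point $z'$ that is feasible at $\theta$. One has $\pi^Tz'=T$ and $\pi^Tz=0$.

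By conformal decomposition, $z-z'$ is a sum of support-minimal vectors of $\ker G$ whose nonzero entries agree in sign with those of $z-z'$. Only finitely many such directions exist, and $(z-z')_Z$ is uniformly bounded. Hence the summands that are nonzero on $Z$ have total norm at most a constant $C_0$ independent of $T$.

Let $\xi$ be the sum of the other summands. By conformality, $z-\xi$ is feasible at $\theta$, and $z_\epsilon+\xi/2$ is feasible at $\theta_\epsilon$ for small $\epsilon$. Optimality gives
$$\big(e_1(\theta)^T\xi,\ e_2(\theta)^T\xi\big)\le_{\rm lex}0\le_{\rm lex}\big(e_1(\theta_\epsilon)^T\xi,\ e_2(\theta_\epsilon)^T\xi\big).$$
The two first components are equal because $\xi\in\operatorname{span}\mathcal C$, so both vanish. Letting $\epsilon\downarrow0$ then gives $e_2(\theta)^T\xi=0$.

Therefore $z-\xi$ is optimal at $\theta$, which implies $\pi^T\xi=0$. It follows that
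$$T=|\pi^T(z-z'-\xi)|\le C_0\|\pi\|.$$
This is false for large $T$. ∎

## 5. Example and comparison

### 5.1 Many objectives on a segment

Consider $\operatorname{lexmin}(\theta_1x,\dots,\theta_lx,x)$ on $[0,1]$. The optimum is $1$ if the first nonzero $\theta_k$ is negative, and $0$ otherwise. A formulation with two objectives is
$$\operatorname{lexmin}\Big(\sum_k\theta_k(y_k^--y_k^+),\ \ x+2\sum_k(y_k^++y_k^-)\Big)\quad\text{s.t. }x\ge y_k^--\sum_{j<k}y_j^+\quad(k\le l),$$
with all variables in $[0,1]$.

The first objective records the sign of every nonzero $\theta_k$, however small. The second sets the undecided variables $y_k^\pm$ to zero, since raising them costs twice as much as it can save on $x$. The constraints then give the correct $x$.

Here only $l$ signs matter. In general there are exponentially many relevant minors, and Proposition 1 compresses their signs into polynomially many.

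### 5.2 A comparison with scalarization

For $\operatorname{lexmin}(x^2,(x-1)^2)$, the weighted sum $x^2+\beta(x-1)^2$ is minimized at $\beta/(1+\beta)$. Over $\mathbb E$, even the choice $\beta=\eta$ leaves an infinitesimal error. After lifting, one weight is exact for any number of original objectives.

**Corollary 2.** *In formulation (c) of Theorem 2, replace the two objectives by $\varphi+\beta\psi$. Every minimizer has $\chi=g(\theta)$ in either of the following cases:*

- *$\beta=\eta$, and the variables range over $\mathbb E$;*
- *$\theta\in T^{-1}\mathbb Z^p$ for an integer $T\ge1$, and $0<\beta<1/(T\Delta\|\psi\|_1)$, where $\|\psi\|_1$ is the sum of the coefficients of $\psi$.*

*Proof.* Take a lexicographically optimal vertex and its integral edge directions $\xi$, as in Lemma 3. They generate all feasible displacements, also over $\mathbb E$, and each satisfies $(\varphi(\xi),\psi(\xi))\ge_{\rm lex}0$.

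If $\varphi(\xi)>0$, it is a positive real number, and it is at least $1/T$ in the second case. It therefore exceeds $\beta|\psi(\xi)|$. So the weighted cost increases along $\xi$ unless both objectives are constant along it. In that event the whole edge is optimal, and $\chi$ is constant on it. ∎

## 6. Conclusions

The passage from lexicographic to non-Archimedean programs in [5] can be reversed. Once auxiliary variables are allowed, any number of convex quadratic objectives, with any finite number of monosemia, reduces exactly to three linear objectives. One square or a bound on the data lowers this number to two, and no further reduction is possible.

These are results on modelling power. The size bound is a polynomial of high degree, and the formulations are not proposed as numerical competitors of the method in [5]. For matrices with arbitrary real coefficients, it remains open whether the size can be made polynomial in the dimensions and degrees alone.
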